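# Step Sizes for an Inverse-Free Iteration at Degenerate Solutions of Nonlinear Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mine, Ohno and Noda proved local linear convergence of a gradient iteration for nonlinear programs, assuming a positive definite Hessian of the Lagrangian and independent constraint gradients. We alter only its step sizes. Under the second-order sufficient condition, with no constraint qualification and no strict complementarity, local R-linear convergence is retained by changing at most one step per constraint. For analytic data and a strict local minimizer with multipliers, the second-order condition can also be dropped if the degeneracy has dimension at most two. Near almost every such multiplier, accuracy ε is then reached in O(log³(1/ε)) evaluations, however high the order of vanishing. In higher dimensions we prove a bound O(log²(1/ε)) under a condition on the leading Taylor form, for a restricted set of starting points.

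## 1. Introduction

We are concerned with local solutions of the problem

$$\text{minimize } f(x)\quad\text{subject to } h_i(x)\le0\quad(i=1,\dots,m),\tag{1}$$

where $f$ and the $h_i$ are of class $C^3$ on $R^n$. Vectors are rows and norms are Euclidean (Frobenius for matrices). With slack variables $s$ and multipliers $\lambda$, put $z=(x,s,\lambda)$ and

$$L=f+\sum\lambda_ih_i,\qquad \phi=L+\sum\lambda_is_i^2,$$

$$p=\nabla\phi=\big(L_x,\ (2\lambda_is_i),\ (h_i+s_i^2)\big),\qquad A=\nabla^2\phi,$$

$$E=\tfrac12\|p\|^2,\qquad G=\nabla E=pA,\qquad \nu=G/\|G\|.$$

Every step in this paper has the form

$$z^+=z-t\,p(z)A(z).\tag{2}$$

We call it *ordinary* if $t=\tau(z):=\alpha\|A(z)\|^{-2}$, where $0<\alpha<2$ is fixed.

Mine, Ohno and Noda [12] showed that ordinary steps converge linearly near a zero $\bar z$ of $p$ under two conditions: the Hessian of $\phi$ in $(x,s)$ is positive definite, and the gradients of the functions $h_i+s_i^2$ are independent. These conditions make $A(\bar z)$ nonsingular. Without them, ordinary steps may converge only at a polynomial rate (§5).

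We show that other values of $t$ restore linear or nearly linear convergence for large classes of degenerate solutions. No linear system is solved. Earlier work is discussed in §6.

## 2. The Main Theorem

Fix a zero $\bar z=(\bar x,\bar s,\bar\lambda)$ of $p$ with $\bar A=A(\bar z)\ne0$. The last condition can always be arranged by adding the constraint $-1\le0$. Put

$$I=\{i:h_i(\bar x)=0\},\qquad Z=\{z:s_i=0\ (i\in I)\},$$

$$\Lambda=\{\lambda:L_x(\bar x,\lambda)=0,\ \lambda_i=0\ (i\notin I)\},\qquad S=\{(\bar x,\bar s)\}\times\Lambda.$$

No sign is imposed on multipliers. In the following definitions, derivatives are taken at $(\bar x,\bar\lambda)$. Let $d=d(\bar\lambda)$ be the dimension of

$$\{\xi:\ \langle\nabla h_i,\xi\rangle=0\ (i\in I),\ \ \xi L_{xx}\in\operatorname{span}(\nabla h_i:i\in I)\}.$$

For $K=Z\cap\ker\bar A$, writing out $\bar A$ gives $\dim K=d+\dim\Lambda$.

We use one of two hypotheses.

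**(H1)** The following system in $(\xi,\eta)$ has no solution with $\xi\ne0$:

$$\xi L_{xx}+\sum_{i\in I}\eta_i\nabla h_i=0,\qquad \langle\nabla h_i,\xi\rangle\le0,\quad \bar\lambda_i\langle\nabla h_i,\xi\rangle=\eta_i\langle\nabla h_i,\xi\rangle=0\quad(i\in I).$$

**(H2)** The data are analytic near $\bar x$, and $\bar x$ is a strict local minimizer of (1).

Hypothesis (H1) implies $d=0$. Any solution $\xi$ of its system lies in the critical cone and satisfies $\langle\xi L_{xx},\xi\rangle=0$. So (H1) follows from the second-order sufficient condition, and in particular from the Hessian condition of [12].

**The step size rule.** It has parameters $N,\vartheta,R,\rho$, and halts if $G=0$. Observe that

$$\partial E/\partial s_i=c_is_i,\qquad c_i:=4\lambda_i^2+2(h_i+s_i^2).\tag{3}$$

Call a point *flat* if $G\ne0$ and $\|\nu A\|\le\vartheta$. A *relaxation* consists of ordinary steps, continued until the point is flat. A *move of size* $\ell$ from a flat point is a step with $t=\ell/\|G\|$, followed by a relaxation. Let $b(\ell)$ be the inner product of the directions $\nu$ before and after this move.

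*Stage 1.* Consider the indices with $|s_i^{(0)}|\le\rho$. While some of them have $s_i\ne0$, take $t=1/c_i$ if one of these satisfies $\|G\|\le\rho c_i$, and take an ordinary step otherwise.

*Stage 2.* Relax. Then, for $j=0,1,\dots$, make $N$ moves of nominal size $\ell_j=2^{-j}R$. A move has this full size unless $b(\ell_j)<-0.99$. In that case bisect $[0,\ell_j]$, keeping $b>1/2$ at the left end and $b<-1/2$ at the right end, and accept the first size with $|b|\le1/2$.

An *evaluation* means computing $p$ and $A$ at one point. Trial points are counted. Each of them is reached from $z^{(0)}$ by steps (2) with $t>0$.

**Theorem 1.** *In each case below, choose $N$ sufficiently large and then $\vartheta,R,\rho$ sufficiently small, in this order. Let $\|z^{(0)}-\bar z\|\le\rho$.*

*(i) Suppose that (H1) holds, or that (H2) holds and $d=0$. Then all but at most $m$ steps are ordinary, and the iterates converge R-linearly to a point of $S$.*

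*(ii) Suppose that (H2) holds, and let $\Sigma$ be an analytic submanifold of $\Lambda$ of codimension $\kappa$. For almost every $\bar\lambda\in\Sigma$ with $D:=d(\bar\lambda)+\kappa\le2$, and every $0<\varepsilon<1/2$, a point with*

$$\|p\|+\|x-\bar x\|\le\varepsilon\tag{4}$$

*is computed within $k_0+C\log^{D+1}(1/\varepsilon)$ evaluations. Here $k_0<\infty$ is the length of Stage 1, and $C$ is independent of $z^{(0)}$ and $\varepsilon$.*

Three choices of $\Sigma$ are of interest.

- $\Sigma=\Lambda$ covers almost every multiplier with $d\le2$, however many constraints are dependent or weakly active.
- A hypersurface on which $d=1$ covers almost all of its points.
- A single point covers, without exception, every multiplier with $\dim K\le2$.

For larger $d$ we have a conditional result. Let $M=\{z\in Z:G(z)\in K\}$. Under (H2), this is near $\bar z$ an analytic graph over $K$, tangent to $K$. Let $P\ge0$ be the lowest nonzero Taylor form of $E|_M$ at $\bar z$, and let $q$ be its degree.

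**Theorem 2.** *Suppose that (H2) holds, $d\ge1$, and*

$$\|\nabla P(u)\|\to\infty\quad\text{as } \|u\|\to\infty\text{ with }P(u)=1.\tag{5}$$

*Start with a relaxation and repeat the following cycle. With $E_0$ the current value of $E$, take three steps with $t=(E-a)/\|G\|^2$, where successively $a/E_0=1-\beta,\ 1-\beta^3,\ 1-\beta^3$, and relax after each. Negative values of $t$ are allowed.*

*Given $\eta>0$, choose $\beta$ and then $\vartheta$ sufficiently small. Then (4) is reached within $C\log^2(1/\varepsilon)$ evaluations from every $z^{(0)}\in Z$ sufficiently near $\bar z$ with*

$$P\big(\mathrm{pr}_K(z^{(0)}-\bar z)\big)\ge\eta\|z^{(0)}-\bar z\|^q.$$

Here $\mathrm{pr}$ denotes orthogonal projection. Condition (5) is vacuous when $P$ is definite, and it also admits semidefinite forms (§5).

## 3. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line.

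**Lemma 1.** *Under (H1), near $\bar z$,*

$$\|x-\bar x\|+\sum_{i\in I}s_i^2\le C\|p\|^{2/3},\qquad \|G\|\ge c\|p\|^{5/3}.$$

*Proof.* Suppose that along a sequence $z\to\bar z$ we have $t=\|x-\bar x\|>0$, $\|p\|=o(t^{3/2})$ and $(x-\bar x)/t\to\xi$. For $i\notin I$ we have $\lambda_i=o(t)$. For $i\in I$,

$$s_i^2=-t\langle\nabla h_i,\xi\rangle+o(t),$$

so $\langle\nabla h_i,\xi\rangle\le0$. If this inequality is strict, then $|s_i|\ge c\sqrt t$, whence $\lambda_i=o(t)$ and $\bar\lambda_i=0$. Expanding $L_x$ gives

$$o(t)=t\,\xi L_{xx}+\sum(\lambda_i-\bar\lambda_i)\nabla h_i(\bar x).$$

Thus $\xi L_{xx}$ lies in the span of those $\nabla h_i$, $i\in I$, that are orthogonal to $\xi$. This contradicts (H1).

Put $r=\|p\|^{2/3}$. We have shown $\|x-\bar x\|\le Cr$. It follows that $s_i^2\le Cr$ for $i\in I$, and $|s_i-\bar s_i|+|\lambda_i|\le Cr$ for $i\notin I$.

For the second estimate, assume $r>0$. Let $J\subset I$ be any set on which $\bar\lambda$ vanishes. The affine space $\Lambda_J=\{\mu\in\Lambda:\mu_J=0\}$ is nonempty, so for some $C_1\ge1$ independent of $J$,

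$$\operatorname{dist}(\lambda,\Lambda_J)\le C_1\big(r+\max_{i\in J}|\lambda_i|\big).$$

Put $M_k=(8C_1)^k$. Choose $0\le k\le m$ such that no $|\lambda_i|/r$ lies in $(M_k,M_{k+1}]$, and take $J=\{i\in I:|\lambda_i|\le M_kr\}$. For $z$ near $\bar z$, $\bar\lambda$ vanishes on $J$. The projection $\hat\lambda$ of $\lambda$ on $\Lambda_J$ satisfies $\|\lambda-\hat\lambda\|\le Cr$, and $\|\lambda-\hat\lambda\|\le|\lambda_i|/4$ for $i\in I\setminus J$.

Let $v=(x-\bar x,\sigma,\lambda-\hat\lambda)$, where $\sigma_i=s_i/2$ for $i\in I$ and $\sigma_i=s_i-\bar s_i$ otherwise. For $i\in I$, the component $2\lambda_is_i$ of $p$ contributes to $\langle p,vA\rangle$ the amount

$$2\lambda_is_i^2\big(2(\lambda_i-\hat\lambda_i)+\lambda_i\big)\ge\tfrac14(2\lambda_is_i)^2.$$

Since $p(\bar x,\bar s,\hat\lambda)=0$, Taylor's formula shows that every other component of $vA$ differs from that of $p$ by $O(r^2)$. Therefore

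$$\langle G,v\rangle\ge\tfrac14\|p\|^2-C\|p\|^{7/3}.$$

As $\|v\|\le C\|p\|^{1/3}$, the estimate follows. ∎

**Lemma 2.** *Assume (H1) or (H2). Near $\bar z$,*

$$\|p\|+\|x-\bar x\|\le C\|G\|^\mu\quad\text{for some }\mu>0.\tag{6}$$

*For small $\rho$, Stage 1 ends in $Z$ after finitely many steps, at most $m$ of which are not ordinary. Its iterates tend to $\bar z$ uniformly as $\rho\to0$.*

*Proof.* Near $\bar z$ we have $\|G\|\ge cE^\theta$ for some $0<\theta<1$, and all zeros of $p$ lie in $S$. Under (H1) this follows from Lemma 1.

Under (H2), use Łojasiewicz's inequality $\|\nabla F\|\ge c|F-F(\bar z)|^\theta$, valid near $\bar z$ for any analytic $F$ (see [1]). Taking $F=E$ gives the first assertion. Taking $F=\phi$ shows that a nearby zero of $p$ has $x$ feasible and $f(x)=f(\bar x)$, hence $x=\bar x$.

Since $\nabla^2E(\bar z)=\bar A^2$ and $\alpha<2$, an ordinary step near $\bar z$ satisfies $E-E^+\ge c\|G\|\,\|z^+-z\|$. By concavity,

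$$E^{1-\theta}-(E^+)^{1-\theta}\ge c\|z^+-z\|.$$

So a run of ordinary steps from $z$ has length at most $CE(z)^{1-\theta}$, and if continued it converges to a point of $S$. This gives (6).

For small $\rho$, Stage 1 considers exactly the indices in $I$. By (3), each step multiplies $s_i$ by $1-tc_i$. A step with $t=1/c_i$ has length at most $\rho$ and makes $s_i$ zero for good. There are thus at most $m$ such steps and $m+1$ ordinary runs, which proves the last assertion.

Suppose Stage 1 never ends. Then the last run is infinite, and some $s_i$ with $i\in I$ is never zero but tends to zero. Along this run $\tau c_i<\tau\|G\|/\rho$, and the right side is summable. The tail products of $1-\tau c_i$ are therefore bounded away from zero, a contradiction. ∎

From now on we work in $Z$, which is invariant under (2) and under $\bar A$. Orthogonal complements are taken in $Z$. Let $U$ be a ball about $\bar z$ on which $A$, $\nabla^2E$ and $\tau$ differ from their values at $\bar z$ by at most $\omega\le\vartheta^2$. In the next three lemmas, constants do not depend on $\vartheta$. The estimates hold while the points stay in $U$, which is verified in §4.

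**Lemma 3.** *There is $\chi<1$ such that, for small $\vartheta$, the gradients $G_k$ along a relaxation satisfy*

$$\|G_k-G_0\|\le C\|G_0\bar A\|,\qquad \|G_k\|\le C\chi^k\|G_0\|/\vartheta,\tag{7}$$

*the latter at nonflat points. The relaxation has length at most $C\|G_0\|/\sqrt\vartheta$.*

*If a move of size $\ell'\in[-\ell,\ell]$ starts where $\|G\|\le\vartheta\ell$, its relaxation has length at most $C\sqrt\vartheta\,\ell$.*

*Proof.* On $K^\perp$ the matrix $1-\tau(\bar z)\bar A^2$ has operator norm $\chi_0<1$. Put $a_k=\|G_k\bar A\|$. At a nonflat point $a_k\ge\vartheta\|G_k\|/2$, and

$$G_{k+1}=G_k\big(1-\tau(\bar z)\bar A^2\big)+O(\omega\|G_k\|).$$

Hence $a_{k+1}\le(\chi_0+C\vartheta)a_k$ and $\|G_{k+1}-G_k\|\le Ca_k$. This proves (7) with $\chi=(1+\chi_0)/2$.

In particular $\|G_k\|\le C\|G_0\|$. Taking the geometric mean with the second bound in (7) and summing gives the length. For the last assertion, $\|\nu\bar A\|\le2\vartheta$ at a flat point, so $\|G(z-\ell'\nu)\|\le C\vartheta\ell$. ∎

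Now assume (H2), and put $S_0=\{(\bar x,\bar s)\}\times\Sigma$. For $z$ near $S_0$, let $y$ be its local nearest point on $S_0$, let $w=z-y$, and let $T_y$ be the tangent space. Call $\bar z\in S_0$ *regular* if, as $z\to\bar z$,

$$\|\mathrm{pr}_{T_y}G\|=O(\|w\|\|G\|),\qquad \langle G,w\rangle\ge-o(1)\|w\|\|G\|.\tag{8}$$

**Lemma 4.** *Almost every point of $S_0$ is regular.*

*Proof.* We use generic triviality and choice for subanalytic sets [4], and Puiseux's theorem with parameters [13]. The latter says that if $F(y,t)$ is bounded and subanalytic on $O\times(0,1)$, with $O$ open, then for some integer $k$ the function $F(y,t^k)$ extends analytically across $t=0$ over a nonempty open subset of $O$.

Work in a relatively compact chart. If the second condition in (8) fails at $\bar z$, then for some integer $j$ the point $\bar z$ lies in the closure of

$$\{z:\langle G,w\rangle<-\|w\|\|G\|/j\}.$$

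If the first fails, then $(\bar z,0)$ lies in the closure of

$$\{(z,\sigma):0<\sigma<1,\ \sigma\|\mathrm{pr}_{T_y}G\|>\|w\|\|G\|\}.$$

These closures determine countably many subanalytic subsets of $S_0$. It suffices to show that each has empty interior.

Suppose one has interior. After shrinking that open set, triviality and choice give a subanalytic family of curves $y+w(y,t)$, with $w\perp T_y$ and $w\to0$ as $t\to0$, along each of which the condition fails. On them $G\ne0$, so $w\ne0$ and $E>0$. After a further shrinking and a substitution $t\mapsto t^k$,

$$w=t^a\hat w(y,t),\qquad E(y+w)=t^b\hat E(y,t),$$

where $a,b>0$ and $\hat w,\hat E$ are analytic and nonzero at $t=0$. Differentiating in $t$ and in $y$ gives

$$a\langle G,w\rangle+O(t\|w\|\|G\|)=(b+O(t))E,$$

$$\mathrm{pr}_{T_y}G=O(E)+O(\|w\|\|G\|).$$

The first identity yields the second condition in (8), and also $E\le C\|w\|\|G\|$. The second identity then yields the first condition. This is a contradiction.

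If $S_0$ is a point, the same computation applies to a curve supplied by the curve selection lemma. ∎

Let $\bar z$ be regular and $d\ge1$. Put $T=T_{\bar z}\subset K$, $\Pi=K\cap T^\perp$ and $u=\mathrm{pr}_\Pi w$. Then $\dim\Pi=d+\kappa$. The derivative of $u$ at $\bar z$ is $\mathrm{pr}_\Pi$. We shrink $U$ so that this derivative and $T_y$ also vary by at most $\omega$.

**Lemma 5.** *There is a nonzero form $P\ge0$ on $\Pi$, of some degree $q$, such that for small $U$ every flat point satisfies*

$$\|G\|+\|w-u\|\le C\omega\|u\|,\quad \operatorname{dist}(\nu,\Pi)\le C\vartheta,\quad \langle\nu,u\rangle\ge-C\vartheta\|u\|,\tag{9}$$

$$E=P(u)+O(\vartheta\|u\|^q),\qquad G=\nabla P(u)+O(\vartheta\|u\|^{q-1}).\tag{10}$$

*If $S_0$ is a point, $P$ is the form of §2.*

*Proof.* Flatness gives $\|\mathrm{pr}_{K^\perp}G\|\le C\vartheta\|G\|$. Also $G=w\bar A^2+O(\omega\|w\|)$. Thus $\|G\|\le2\|\mathrm{pr}_KG\|\le C\omega\|w\|$, and then $\|\mathrm{pr}_{K^\perp}w\|\le C\omega\|w\|$. Together with $w\perp T_y$ and (8), this proves (9).

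The manifold $M$ contains $S_0$, and $(y,u)$ are analytic coordinates on it. Write $\psi(y,u)=E|_M$. Since its zeros lie in $S$ and $d\ge1$, $\psi$ is not identically zero. Let $P_y(u)$, of degree $q$, be the first term of its expansion in $u$ that does not vanish for all $y$.

On $M$ we have $G\in K$, so $G$ and $\nabla\psi$ agree up to a relative error $o(1)$. The first condition in (8) gives $\|\psi_y\|\le C\|u\|\|\psi_u\|$. Comparing terms of degree $q$, we obtain $\|\partial_yP_y\|\le C\|P_y\|$ in a norm on forms. By Gronwall's inequality, $P:=P_{\bar z}$ is nonzero. Taylor expansion now gives (10) on $M$.

For a flat point $z$, let $z'\in M$ satisfy $z-z'\in K^\perp$. Then

$$c\|z-z'\|\le\|\mathrm{pr}_{K^\perp}G(z)\|\le C\vartheta\|G(z)\|.$$

So $G(z)$ and $u(z)$ agree with $G(z')$ and $u(z')$ up to relative errors $O(\vartheta)$, and $E(z)-E(z')=O(\vartheta\|G\|^2)$. Hence (10) holds at $z$. ∎

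## 4. Proof of the Main Theorem

**Part (i).** By Lemma 2, Stage 2 starts in $Z$, arbitrarily near $\bar z$. Since $d=0$, the affine space $S$ has direction $K$. For $w=z-\mathrm{pr}_Sz\in K^\perp$ we have

$$G=w\bar A^2+O(\omega\|w\|).$$

Consequently $\|\nu A\|\ge c$. For small $\vartheta$ no point is flat, and all further steps are ordinary. They satisfy

$$\operatorname{dist}(z^+,S)\le\|w-\tau G\|\le(\chi_0+C\omega)\operatorname{dist}(z,S).$$

Their lengths are $O(\operatorname{dist}(z,S))$, so the iterates stay in $U$ and converge R-linearly to a point of $S$.

**Part (ii).** By part (i) and Lemma 4, we may assume that $d\ge1$ and that $\bar z$ is regular. At flat points write

$$r=\|u\|,\qquad e=u/r,\qquad \gamma=\langle\nu,e\rangle.$$

If $D=2$, remove from the unit circle of $\Pi$ open arcs of total length at most $1/4000$ that contain the finitely many zeros of $P$. Call the remainder $\Gamma$. By (10) and Euler's identity, there is $\gamma_0>0$ such that $\gamma\ge\gamma_0$ whenever $e\in\Gamma$ and $\vartheta$ is small.

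Fix a large multiple $B$ of $120$, depending on $q$ and $\gamma_0$. Take $N\ge2B^2$, and take $\vartheta$ so small that the errors $C\vartheta$ and $C\sqrt\vartheta$ below are at most $1/B$.

We claim that the $j$-th group of $N$ moves starts with $r\le6B\ell_j$. For $j=0$ this follows from Lemmas 2 and 3 if $\rho$ is small. For the induction, measure lengths in units of $\ell_j$.

As long as $r\le7B$, (9) gives $\|G\|\le\vartheta$. By Lemma 3, a move of size $\ell'\le1$ then satisfies

$$\|u^+-(u-\ell'\mathrm{pr}_\Pi\nu)\|\le1/B.$$

If also $r\ge B$, the direction $e$ changes by at most $2/B$. Using $\gamma\ge-1/B$, we get

$$r^+\le r-\ell'\max(\gamma,0)+3/B.\tag{11}$$

Consider a window of $B/120$ consecutive moves that starts with $2B\le r\le6B$. It stays in the region $B\le r\le7B$, and its terms $3/B$ add up to $1/40$. **We show that the window decreases $r$ by at least $1/40$.**

Call a move *good* if it has full size and $\gamma\ge1/20$. By (11), one good move suffices.

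Suppose a move is shortened. The direction $\tilde\nu$ after the full trial satisfies $\|\tilde\nu+\nu\|<\sqrt{0.02}$, and (9) gives $\langle\tilde\nu,e\rangle\ge-3/B$. Hence

$$\gamma\le0.15\quad\text{at the start of a shortened move.}\tag{12}$$

If $D=1$, then (9) gives $\gamma>0.99$ throughout the window, so every move is good.

Let $D=2$, and let $e^\perp$ be $e$ rotated through a right angle in $\Pi$. Before a shortened move, $|\langle\nu,e^\perp\rangle|\ge0.98$ by (12). The accepted direction $\nu^+$ has $|\langle\nu^+,\nu\rangle|\le1/2$, so $|\langle\nu^+,e^\perp\rangle|\le0.68$. By (9), the next move has $\gamma\ge0.7$. By (12) it is not shortened, so it is good.

Now suppose that the window contains no good move. Then all its moves, except perhaps the last, have full size and $|\gamma|<1/20$. For two consecutive such moves, $\langle\nu,e^\perp\rangle$ has the same sign. Otherwise their directions would have inner product at most $-0.995+O(1/B)$, and the first move would have been shortened.

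Thus $e$ turns in one sense, by between $1/(8B)$ and $2/B$ per move, and by less than a full turn in all. At most $B/500+4q$ of these moves start in the removed arcs. For large $B$, at least $B/240$ start in $\Gamma$, and together they decrease $r$ by at least $\gamma_0B/240\ge1$, apart from the terms $3/B$. This proves the assertion about windows.

Since $N\ge2B^2$, some window of the group starts with $r<2B$. A window changes $r$ by at most $B/60$, and windows starting above $2B$ decrease it. The group therefore ends with $r\le3B$, which is $6B\ell_{j+1}$ in the original units. The claim follows.

Each move, including its trials, stays within $2\ell_j$ of its start. So all points after the first relaxation lie within $4NR$ of its end. They remain in $U$ when $R$ and $\rho$ are small.

It remains to count evaluations. By (6), it suffices to reach $\|G\|\le\varepsilon$, with $\varepsilon$ small. Suppose that all points computed so far have $\|G\|>\varepsilon$, and put $\mathcal L=\log(1/\varepsilon)$. By (7), every relaxation has $O(\mathcal L)$ steps. Since $\|G\|\le\vartheta\ell_j$ at the start of group $j$, there are $O(\mathcal L)$ groups.

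Every bisection has $O(\mathcal L)$ trials. Indeed, the ordinary step is a Lipschitz map. After $C\mathcal L$ halvings, the relaxations belonging to the two ends of the interval stay within $\vartheta\varepsilon$ of each other until one of them stops. At that moment their directions differ by $O(\vartheta)$, and the other one has $\|G\bar A\|\le C\vartheta\|G\|$. By (7), its remaining steps change its direction by $O(\vartheta)$. The two values of $b$ would then differ by $O(\vartheta)$, whereas they differ by more than $1$.

The total is thus $O(\mathcal L^3)$. If $D=1$, (9) gives $|b|>1/2$ always, so no bisection ends by acceptance. At most one is started, and the total is $O(\mathcal L^2)$. ∎

**Proof of Theorem 2.** Take $S_0=\{\bar z\}$, which is regular by Lemma 4. Then $\Pi=K$.

First apply the cycle to $P$ itself, without relaxations. Write $g=\nabla P(u)$, $H=\nabla^2P(u)$ and $t=\beta/\|g\|^2$. Uniformly for $u$ in compact subsets of $\{P=1\}$, the three points of the cycle satisfy

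$$u_1=u-tg,\qquad u_2=u-t^2gH+O(\beta^2)g+O(\beta^3),\qquad u_3=u_2+O(\beta^2)g+O(\beta^4).$$

Here $O(\beta^2)g$ denotes a scalar multiple of $g$. The last two steps are Newton steps for the value $1-\beta^3$, so

$$P(u_3)=1-\beta^3+O(\beta^4).\tag{13}$$

Hence $\langle g,u_3-u\rangle=O(\beta^3)$. With $v=\mathrm{pr}_{g^\perp}(gH)$, it follows that $u_3=u-t^2v+O(\beta^3)$.

The function $W=\|\nabla P\|^2/P^{2-2/q}$ is homogeneous of degree zero, and its gradient on $\{P=1\}$ is $2v$. Therefore

$$W(u_3)=W(u)-2t^2\|v\|^2+O(\beta^3).\tag{14}$$

By (5), sublevel sets of $W$ on $\{P=1\}$ are compact. By Sard's theorem, we may choose a regular value $W_0$ larger than the maximum of $W$ on $\{\|u\|=1,\ P(u)\ge\eta/2\}$. Then $\|v\|\ge c$ where $W$ is near $W_0$.

For small $\beta$, (13) and (14) show that the cycle preserves the cone $\{P>0,\ W\le W_0\}$ and multiplies $P$ by at most $1-\beta^3/2$. Both statements survive errors $O(\beta^4\|u\|)$. On this cone $P(u)\ge c\|u\|^q$.

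By (10) and Lemma 3 with $\ell=\|u\|$, a cycle of the actual method changes $u$ as this model does, up to $O(\sqrt\vartheta\|u\|)$. Take $\vartheta\le\beta^8$.

In the initial relaxation, put $w_0=z^{(0)}-\bar z$. Lemma 3 bounds $\|\mathrm{pr}_KG_k\|$ both by $C\omega\|w_0\|/\sqrt\vartheta$ and by $C\chi^k\|w_0\|/\vartheta$. Summing the geometric mean shows that $u$ changes by $o(\|w_0\|)$ as $U$ shrinks. So the first cycle starts in the cone.

Consequently $u$ tends to zero R-linearly in the number of cycles, and (9) keeps the points in $U$. Before $\|G\|\le\varepsilon$ there are $O(\mathcal L)$ cycles, each with $O(\mathcal L)$ evaluations. Inequality (6) completes the proof. ∎

## 5. Examples

**Example 1.** Minimize $x^2$ subject to $x\le0$. Here (H1) holds and strict complementarity fails. Consider ordinary steps only, starting near the solution with $s\ne0$.

Lemma 1 gives $E^+\le E-cE^{5/3}$. Hence $E=O(k^{-3/2})$ and $|\lambda|+s^2=O(k^{-1/2})$ at step $k$. Direct calculation gives

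$$x+s^2=E_x-2E_\lambda+8\lambda s^2,$$

so $|c_1|\le C(\|G\|+1/k)$. Since $\sum\|G\|<\infty$, (3) yields $|s^{(k)}|\ge c|s^{(0)}|k^{-C}$. As $\|p\|\ge c|s|^3$, the residual decays only polynomially. By Theorem 1(i), changing one step size makes the convergence R-linear.

**Example 2.** Minimize

$$(x_2^2-x_1^4)^2+x_1^{10}+x_3\quad\text{subject to } -x_3\le0,\ -2x_3\le0.$$

The origin is a strict minimizer, $\Lambda$ is a line, and $d=2$ for every multiplier. On $M$, the function $E$ vanishes to order $6$ along the $x_2$-axis, $14$ along the $x_1$-axis, and $18$ along the parabolas $x_2=\pm x_1^2$. Thus there is no single order of growth. Theorem 1(ii) applies with $\Sigma=\Lambda$.

**Example 3.** Minimize $(x_1^2+x_2^2-x_3^2)^2+\|x\|^{10}$ subject to $-1\le0$. Here $d=3$ and

$$P(u)=8(u_1^2+u_2^2-u_3^2)^2\|u\|^2.$$

This form vanishes on a cone. On $\{P=1\}$ its gradient grows like $\|u\|^2$, so Theorem 2 applies.

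## 6. Remark

**Closest work.** Among results that change only the step size, the closest are those of Davis, Drusvyatskiy and Jiang [3] and of Davis and Drusvyatskiy [2]. They obtain $O(\log^2(1/\varepsilon))$ under fourth-order growth. The general theorem of [3] asks for a single order of growth along a "ravine", with constant Hessian rank on the solution set.

The manifold $M$ is their ravine, and the alternation of long steps with relaxations is their idea. The case $D=1$, and a definite form $P$, belong essentially to their setting. The present results go further in three ways.

- Theorem 1(i) gives a linear rate and allows the rank to vary.
- Theorem 1(ii) with $D=2$ assumes no growth order and no convexity.
- Theorem 2 allows a semidefinite leading form.

**Methods that solve linear systems or subproblems.** Stabilized Newton methods converge superlinearly under second-order sufficiency or, for equality constraints, under noncriticality [8]. Hypothesis (H1) is the noncriticality condition of [8] without its sign restriction on $\eta$. At critical solutions, linear convergence from starlike domains is known under 2-regularity [7]. Deflation [11] and the corank-one method of [9] converge superlinearly at certain singular roots. We do not claim to be faster than these methods where they apply.

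**Borrowed ideas.** The length estimate in Lemma 2 is standard [1]. Geometrically decreasing step lengths go back to Shor and Goffin [6], and steps aimed at a target value to Polyak [14]. The first condition in (8) is the $w_f$ condition of [10]. Negative step sizes are used for saddle problems in [15]. If one is willing to overwrite slack variables, active-set identification [5] can replace Stage 1.

**Limitations.** The admissible parameters depend on the problem. The length of Stage 1 depends on the starting point, and is zero if $z^{(0)}\in Z$. We have not obtained an unconditional result for $D\ge3$, and we report no numerical experiments.

## References

[1] Absil, P.-A., R. Mahony and B. Andrews, "Convergence of the Iterates of Descent Methods for Analytic Cost Functions," SIAM J. Optim., 16 (2005), 531–547.

[2] Davis, D. and D. Drusvyatskiy, "A Short Proof of Near-Linear Convergence of Adaptive Gradient Descent under Fourth-Order Growth and Convexity," arXiv:2604.13393 (2026).

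[3] Davis, D., D. Drusvyatskiy and L. Jiang, "Gradient Descent with Adaptive Stepsize Converges (Nearly) Linearly under Fourth-Order Growth," Math. Program. (2025), arXiv:2409.19791.

[4] van den Dries, L., *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[5] Facchinei, F., A. Fischer and C. Kanzow, "On the Accurate Identification of Active Constraints," SIAM J. Optim., 9 (1998), 14–32.

[6] Goffin, J.-L., "On Convergence Rates of Subgradient Optimization Methods," Math. Program., 13 (1977), 329–347.

[7] Izmailov, A.F., A.S. Kurennoy and M.V. Solodov, "Critical Solutions of Nonlinear Equations: Local Attraction for Newton-Type Methods," Math. Program., 167 (2018), 355–379.

[8] Izmailov, A.F. and M.V. Solodov, *Newton-Type Methods for Optimization and Variational Problems*, Springer, 2014.

[9] Karapetyants, M., V. Kolmogorov and J. Zapata, "A Superlinear Arclength Endgame for Corank-One Singular Polynomial Systems," arXiv:2607.06329 (2026).

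[10] Kurdyka, K. and A. Parusiński, "$w_f$-Stratification of Subanalytic Functions and the Łojasiewicz Inequality," C. R. Acad. Sci. Paris, 318 (1994), 129–133.

[11] Leykin, A., J. Verschelde and A. Zhao, "Newton's Method with Deflation for Isolated Singularities of Polynomial Systems," Theoret. Comput. Sci., 359 (2006), 111–122.

[12] Mine, H., K. Ohno and T. Noda, "An Iteration Method for Nonlinear Programming Problems," J. Oper. Res. Soc. Japan, 19, No. 2 (1976).

[13] Pawłucki, W., "Le théorème de Puiseux pour une application sous-analytique," Bull. Polish Acad. Sci. Math., 32 (1984), 555–560.

[14] Polyak, B.T., "Minimization of Unsmooth Functionals," USSR Comput. Math. Math. Phys., 9 (1969), 14–29.

[15] Shugart, H. and J.M. Altschuler, "Negative Stepsizes Make Gradient-Descent-Ascent Converge," preprint (2025).
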